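# Backward Stable Indefinite Least Squares on Many Processors: Asymptotically $n^2/8$ Words per Processor Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the communication needed to solve an indefinite least squares problem in $n$ unknowns with backward error $u$, when its rows are spread over a large number $s$ of processors. Messages are broadcast, local computation is free and exact, and a word has $\log_2(1/u)$ bits. Suppose that $n\to\infty$, that $s\ge Kn^{21}$ for an absolute constant $K$, and that $\log(1/u)/\log s\to\infty$. We give a deterministic method that sends $(1/8+o(1))sn^2$ words, a quarter of the size of the local normal equations. We prove that no method, deterministic or randomized, has a smaller leading term. The standard least squares problem needs only $o(sn^2)$ words in the same regime.

**Keywords.** Indefinite least squares, backward stability, communication complexity, lower bound, preconditioning

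**AMS subject classification.** 65F20, 65Y05, 68Q11

## 1 Introduction

Let $A\in\mathbb R^{(p+q)\times n}$, $b\in\mathbb R^{p+q}$ and $\Sigma=\mathrm{diag}(I_p,-I_q)$. The indefinite least squares (ILS) problem is

$$\min_x\,(Ax-b)^T\Sigma(Ax-b). \tag{1}$$

It is well posed when

$$A^T\Sigma A>0, \tag{2}$$

and for $q=0$ it is the standard least squares (LS) problem.

A basic question is how much more a stable solution costs when $q>0$. Chandrasekaran, Gu and Sayed [4] gave a backward stable method. Bojanczyk, Higham and Patel [2] gave a cheaper method, without a proof of backward stability. Xu [16] normalized $A$ first and obtained backward stability at an intermediate cost. All three operation counts are within a constant factor of that of the QR method for the LS problem.

We study this question for tall problems whose rows are spread over $s\ge2$ processors, with $n\ge2$, and we measure cost by communication. The direct approach is for each processor to send the triangular factors of its positive rows and of its negative rows, and then to apply the method of [16]. This takes about $n^2$ words per processor. For the LS problem much less is enough: Ghadiri et al. [9] reach high accuracy with $sn+n^2$ words in total, up to logarithmic factors. We show that no such saving is possible for the ILS problem, and we find the exact leading term.

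**Definition 1** *Let $0<u<1$, and let processor $i$ hold some rows $[A_i\ \ b_i]$ of $[A\ \ b]$ together with their signs.*

*a) The problem is* admissible *if $\|A\|\le1$, $\|b\|\le1$ and (2) holds. A vector $x$ is a* $u$-solution *if*

$$(A+\Delta A)^T\Sigma\,\big(b+\Delta b-(A+\Delta A)x\big)=0 \tag{3}$$

*for some $\Delta A,\Delta b$ with $\|\Delta A\|,\|\Delta b\|\le u$.*

*b) In a* deterministic method *the processors write bits on a common board. Each bit is a measurable function of the board and of the writer's data. The board determines who writes next, when the method stops, and the output. A* randomized method *is a random choice of a deterministic one. The* cost *is the largest number of bits written on an admissible problem.*

Equation (3) is the form of backward stability proved in [16]. If $A^T\Sigma A>3uI$, then $x$ also minimizes the perturbed problem. Throughout we put

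$$L=\log(1/u),\qquad \ell=\log(ns),$$

with logarithms to base 2. A *word* is $L$ bits.

Our method has three steps.

**Algorithm 1.** *Given an admissible problem, the algorithm computes a $u$-solution.*

Step 1. Publish a few combinations of rows. Use them to find $R$ such that a regularized version of $AR^{-1}$ is moderately conditioned. This gives a normalized normal equation $Ny=f$.

Step 2. Construct $Q$ with $Q^TNQ\approx I$ by Gram–Schmidt orthogonalization, one block of digits at a time.

Step 3. Solve $Ny=f$ by iterative refinement with $QQ^T$, and set $x=R^{-1}y$.

**Theorem 2** *Let $L\ge\ell$. Algorithm 1 computes a $u$-solution of every admissible problem with at most*

$$\tfrac18sn^2L+O\big(snL+\sqrt s\,n^2L+sn^2\sqrt{L\ell}\,\big) \tag{4}$$

*bits. If $q=0$, the first term can be omitted.*

**Theorem 3** *There is an absolute constant $K$ with the following property. Let $k$ be an integer with $1\le k\le n/2$ and $s\ge Kk^{21}$. Every randomized method that returns a $u$-solution of each admissible problem with probability at least $1/2$ has cost at least*

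$$\tfrac12s\,k(n-k)L-O(snL+snk\ell). \tag{5}$$

Taking $k=\lfloor n/2\rfloor$ gives the main result.

**Corollary 4** *Let $n\to\infty$, $s\ge Kn^{21}$ and $L/\log s\to\infty$. The least cost of a $u$-solution is $(1/8+o(1))sn^2$ words for the ILS problem and $o(sn^2)$ words for the LS problem.*

For fixed $n$ and $s\ge Kn^{21}$, and $u\to0$, the costs per processor are $n^2/8+O(n)$ words and $O(n)$ words. So indefiniteness increases the cost by a factor of order at least $n$. We have not tried to optimize the exponent 21.

Earlier lower bounds of this type restrict the method or ask for exact answers. The bounds in [1] concern classes of direct algorithms. The one-way bound in [6] concerns computing a triangular factor with smooth messages. The bounds in [3, 7] count matrix–vector products. Vempala, Wang and Woodruff [15] treat exact solutions, and the quadratic term in their lower bound has no factor $s$.

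The closest results, of order $sn^2$, are those of Li, Sun, Wang and Woodruff [13] over finite fields and of Li, Lin and Woodruff [12] for regression. In [12] the matrix $A$ is itself a sum of local matrices, and the guarantee is multiplicative in the residual, so a consistent system must be solved exactly. In Theorem 3 the answer needs only $O(n)$ words, and the form of the messages is arbitrary.

Section 2 gives the details and the cost of Algorithm 1, and Section 3 bounds its backward error. Together they prove Theorem 2. Theorem 3 is proved in Section 4.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_N=(v^TNv)^{1/2}$. Inequalities between symmetric matrices refer to the semidefinite order. All constants in $O(\cdot)$ are absolute. A quantity is *public* if the board determines it.

## 2 Implementation details

The processors can omit leading digits that are known to cancel. Modular coding of sums goes back to [10], and a related use of "middle bits" appears in [9].

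**Lemma 5** *Let $t>0$ and $0<\zeta<1$ be public. Suppose processor $i$ holds $a_i\in\mathbb R$ and $|\sum a_i|\le2t$. Then $\sum a_i$ can be made public with error at most $\zeta t$, using $\log(s/\zeta)+O(1)$ bits per processor.*

**Proof.** Processor $i$ rounds $sa_i/(\zeta t)$ to the nearest integer $m_i$ and writes $m_i$ modulo $\lceil7s/\zeta\rceil$. Since $|\sum m_i|\le3s/\zeta$, the residues determine $\sum m_i$. □

**Step 1.** We use a deterministic variant of online row sampling [5]. Put

$$\mu=u^3/100,\qquad \kappa=8\cdot2^{L/\sqrt s},$$

and start with $H=\mu^2I$. The processors take one turn each. As long as $A_i^TA_i\le\kappa H$ fails, processor $i$ does the following.

a) Choose $v$ with $v^THv=1$ and $\|A_iv\|^2>\kappa$. Set $a=A_i^TA_iv/\|A_iv\|$.

b) Write a vector $\tilde a$ with $\|\tilde a-a\|\le\mu$. Everybody replaces $H$ by $H+\tilde a\tilde a^T$.

Since $\|v\|\le1/\mu$, we have $\tilde a^Tv\ge\sqrt\kappa-1\ge\sqrt\kappa/2$. So each update multiplies $\det H$ by at least $\kappa/4$. Also $aa^T\le A^TA$, and hence $\|\tilde a\|\le2$. If there are $J$ updates, then

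$$J(1+L/\sqrt s)\le n\log(1+4J/\mu^2).$$

As $\log n\le L$, this gives first $\log(J+1)=O(L)$ and then $J=O(n\sqrt s)$. Each vector takes $O(nL)$ bits. Including flag bits, Step 1 costs $O(\sqrt s\,n^2L+s)$ bits.

At the end we have $A^TA\le s\kappa H$ and $H\le(2J+1)(A^TA+\mu^2I)$. Let $R^TR=(s\kappa+1)H$ and $\Omega=(2J+1)(s\kappa+1)$. Then

$$\Omega^{-1}R^TR\le A^TA+\mu^2I\le R^TR,\qquad \log\Omega=O(L/\sqrt s+\ell). \tag{6}$$

Define

$$\varepsilon=\frac{u}{100\,\Omega},\qquad N=R^{-T}(A^T\Sigma A+\mu^2I)R^{-1}+\varepsilon I,\qquad f=R^{-T}A^T\Sigma b.$$

By (2) and (6), $\varepsilon I\le N\le2I$ and $\|f\|\le1$. If $q=0$, then also $N\ge\Omega^{-1}I$.

Neither $N$ nor $f$ is formed. For public vectors $v,w$, the numbers $v^TNw$ and $v^Tf$ are sums of locally known terms, so Lemma 5 applies to them.

**Step 2.** Put

$$\delta=\sqrt{L\ell},\qquad \zeta=2^{-\delta}/(64n^2),\qquad \rho=4n\zeta.$$

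Note that $\ell\le\delta\le L$. We maintain a public matrix $Q$, initially with no columns, such that

$$Q^TNQ=I+F,\qquad |F_{ij}|\le\zeta. \tag{7}$$

Let $\Pi$ be the $N$-orthogonal projector onto the range of $Q$.

Suppose $\|\Pi v\|_N\le t$. A *reduction of $v$ at level $t$* makes $c=Q^TNv$ public, with error at most $\zeta t$ in each entry. It then replaces $v$ by $v-Q\tilde c$, where $\tilde c$ is the estimate. The cost is $\delta+O(\ell)$ bits per processor for each column of $Q$.

Since $\|F\|\le n\zeta\le1/64$ and $\|\tilde c\|\le1.1t$, the new vector satisfies

$$\|Q^TNv\|=\|c-\tilde c-F\tilde c\|\le2.1n\zeta t.$$

Hence $\|\Pi v\|_N\le\rho t$. The component $(I-\Pi)v$ is unchanged.

Initially the columns of $I_n$ are *unfinished*, and $t=2$. At the start of each stage, every unfinished vector has $\|v\|_N\le t$. The stage treats these vectors in turn, always with the current $Q$.

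a) Reduce $v$ at level $t$. Now $\|v\|_N^2\le2t^2$. Estimate $\|v\|_N^2$ with error at most $\zeta\rho^2t^2/2$.

b) If the estimate is at most $3\rho^2t^2$, leave $v$ unfinished.

c) Otherwise reduce $v$ at levels $\rho t$ and $\rho^2t$. Estimate $\|v\|_N^2$ again to the same accuracy. Divide $v$ by the square root of the estimate and append it to $Q$.

At the end of the stage, $t$ is replaced by $2\rho t$.

In case b) we have $\|v\|_N\le2\rho t$, as the next stage requires. In case c) we have $\|(I-\Pi)v\|_N\ge\rho t$. After the two further reductions, $\|\Pi v\|_N\le\rho^2\|v\|_N$, and the estimate has relative error at most $\zeta/2$. Since $2\rho^2\le\zeta$, condition (7) is preserved.

The range of $Q$ is spanned by the coordinate vectors whose indices are finished. So every unfinished vector has an entry equal to 1, and $\|v\|_N^2\ge\lambda_{\min}(N)$. Put $L_*=\log(2/\lambda_{\min}(N))$. As $2\rho\le2^{-\delta}$, all vectors are finished after $L_*/(2\delta)+O(1)$ stages. Moreover,

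$$L_*\le L+O(L/\sqrt s+\ell),\qquad\text{and}\qquad L_*=O(L/\sqrt s+\ell)\ \text{ if }q=0. \tag{8}$$

If $k$ vectors remain unfinished after a stage, each of them was reduced against at most $n-k$ columns. They therefore cost at most

$$k(n-k)(\delta+O(\ell))+O(n\delta)\le\tfrac14n^2\delta+O(n^2\ell+n\delta)$$

bits per processor in that stage. Each vector costs $O(n\delta)$ bits per processor in the stage in which it is finished. In all, Step 2 costs each processor at most

$$\tfrac18n^2L_*+O\big(nL+n^2\sqrt{L\ell}\,\big) \tag{9}$$

bits.

**Step 3.** Now $Q$ is square and $\Pi=I$. Start with $y=0$. The error $v=y-N^{-1}f$ satisfies $\|v\|_N\le\varepsilon^{-1/2}$. The vector $Q^TNv=Q^T(Ny-f)$ is a sum of local vectors, so we can reduce $v$ by replacing $y$ with $y-Q\tilde c$. After $O(L/\delta)$ reductions we have $\|v\|_N\le\varepsilon$, and then

$$\|Ny-f\|\le2\varepsilon. \tag{10}$$

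This costs $O(nL)$ bits per processor.

Adding the three steps and using (8) and (9) gives both cost bounds of Theorem 2. Table 1 compares the leading terms.

| | Local QR, then [16] | Local normal equations | Algorithm 1 | Lower bound |
|---|---|---|---|---|
| ILS | $n^2$ | $n^2/2$ | $n^2/8$ | $n^2/8$ |
| LS | $n^2/2$ | $n^2/2$ | $O(n)$ | |

Table 1: Words per processor, for $s\ge Kn^{21}$ and $u\to0$.

## 3 Error analysis

We need one auxiliary result. Its use of a symmetric perturbation and a square root follows [4, 16].

**Lemma 6** *Let $\|A\|,\|b\|\le1$, $r=b-Ax$ and $\mu=u^3/100$. Suppose*

$$A^T\Sigma r=A^Tc+\mu w+\mu^2x,\qquad \|c\|,\|w\|\le\frac u{100}\big(3+\|r\|+\mu\|x\|\big).$$

*Then $x$ is a $u$-solution.*

**Proof.** If $\|r\|\le u\|x\|$, a perturbation of $A$ of norm at most $u$ makes the residual zero. So assume $\|x\|<\|r\|/u$, and put $g=\mu w+\mu^2x$. Then

$$\|c\|\le\frac u{20}\max\{1,\|r\|\},\qquad \|g\|\le2\mu\max\{1,\|r\|\}.$$

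First suppose $\|r\|<2$. The vector $r'=r-\Sigma c$ satisfies $A^T\Sigma r'=g$. If $\|r'\|\le u/2$, take $\Delta A=0$ and $\Delta b=-r$. Otherwise take

$$\Delta A=-\Sigma r'g^T/\|r'\|^2,\qquad \Delta b=\Delta A\,x-\Sigma c.$$

The perturbed residual is $r'$, and (3) holds. We have $\|\Delta A\|\le8\mu/u\le u$ and $\|\Delta b\|\le16\mu/u^2+u/10\le u$.

Now suppose $\|r\|\ge2$, so that $\|Ax\|\ge\|r\|/2$. Put

$$e=\frac{x^Tg}{\|Ax\|^2}Ax,\qquad c'=c+e,\qquad g'=g-A^Te.$$

Since $\|e\|\le4\mu\|r\|/u$, we have

$$A^T\Sigma r=A^Tc'+g',\qquad x^Tg'=0,\qquad \|c'\|,\|g'\|\le u\|r\|/10.$$

A multiple of a Householder matrix gives a symmetric $\Phi$ with $\Phi r=c'$ and $\|\Phi\|\le u/10$. Define $T=(I-\Sigma\Phi)^{1/2}$ by the binomial series. Then $\|T-I\|\le u/10$ and $\Sigma T$ is symmetric, so $T^T\Sigma T=\Sigma-\Phi$. Take

$$A+\Delta A=TA-\frac{\Sigma Tr\,g'^T}{\|Tr\|^2},\qquad b+\Delta b=Tb.$$

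Both perturbations have norm at most $u$. The perturbed residual is $Tr$, and the left side of (3) equals $A^T(\Sigma-\Phi)r-g'=0$. □

Let $x=R^{-1}y$ be the output of Algorithm 1. By (10),

$$A^T\Sigma r-\mu^2x=R^Te,\qquad e=f-Ny+\varepsilon y,\qquad \|e\|\le\varepsilon(2+\|y\|).$$

By (6), the minimum norm solution of $A^Tc+\mu w=R^Te$ has $\|c\|,\|w\|\le\sqrt\Omega\,\|e\|$. Again by (6),

$$\|y\|\le\sqrt\Omega\,(\|Ax\|+\mu\|x\|)\le\sqrt\Omega\,(1+\|r\|+\mu\|x\|).$$

Since $\varepsilon\Omega=u/100$, Lemma 6 applies. This completes the proof of Theorem 2.

## 4 Lower bound

The hard problems have a tiny $k\times k$ Schur complement, which after scaling is essentially a random positive definite matrix $S$. As in [3], its distribution has a hard edge at zero. As in [13], the data are hidden by random additive shares.

The proof has two parts. First, a pair of processors that writes noticeably fewer than $k(n-k)$ words leaves a small part of $\operatorname{tr}S$ undetermined. Second, many such pairs can move $S$ to the boundary of the positive definite cone without changing the board. The output would then also solve a nearly singular system, which is too unlikely for a random right-hand side.

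The notation of this section is independent of Sections 2 and 3. We use two known facts.

**Lemma 7** *a) (Talagrand [14]) There is an absolute constant $c_0>0$ with the following property. If $\mathcal A\subset\{0,1\}^G$ and $|\mathcal A|\le2^{G-1}$, then at least $c_0|\mathcal A|/\sqrt G$ points of $\mathcal A$ have a neighbor outside $\mathcal A$.*

*b) (Erdős [8]) Suppose at least $G'$ of the real numbers $a_1,\dots,a_G$ have modulus at least $\gamma$. For uniform $\epsilon\in\{0,1\}^G$, the sum $\sum\epsilon_ja_j$ lies in any given half-open interval of length $\gamma$ with probability at most $1/\sqrt{G'}$.*

### 4.1 The hard problems

Put

$$h=n-k,\quad \beta=ns,\quad \lambda=\beta^{11}u,\quad G=\lfloor(s-1)/2\rfloor,\quad B=hk(L-31\ell).$$

We may assume $L>31\ell$, since otherwise (5) is trivial. In particular $\lambda<1$. We use processors $0,\dots,2G$, and we call processors $2j-1$ and $2j$ the $j$th *pair*.

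Let $\mathbb S$ be the space of symmetric $k\times k$ matrices, of dimension $d=k(k+1)/2$. Let $\mathbb V=\mathbb R^{h\times k}\times\mathbb S$, of dimension at most $2hk$. Both spaces carry the Frobenius inner product and fixed orthonormal coordinates. For $Y\in\mathbb R^{h\times k}$, define an invertible linear map on $\mathbb V$ by

$$T_Y(E,S)=\big(\sqrt\lambda\,E,\ \ \sqrt\lambda\,(Y^TE+E^TY)+\lambda S\big).$$

Choose the following independently.

- $Y$ is uniform in $[0,1]^{h\times k}$, and $f$ is uniform on the unit sphere of $\mathbb R^k$.
- $S\in\mathbb S$ has density proportional to $e^{-\operatorname{tr}S}$ on the cone $S>0$.
- $E_1,\dots,E_G\in\mathbb R^{h\times k}$ have independent entries with the symmetric triangular density on $[-\beta^{-2},\beta^{-2}]$.
- $Z_1,\dots,Z_{2G}$ are uniform in the unit cube of $\mathbb V$.

Set

$$E=\sum_jE_j,\qquad M=(Y,Y^TY)+T_Y(E,S),\qquad Z_0=M-\sum_{i\ge1}Z_i.$$

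For $Z_i=(Z_i',Z_i'')$, let

$$N_i=\begin{bmatrix}0&Z_i'\\ Z_i'^T&Z_i''\end{bmatrix},$$

except that the zero block of $N_0$ is replaced by $I_h$. With $X=Y+\sqrt\lambda E$ we have

$$N:=\sum_iN_i=\begin{bmatrix}I_h&X\\X^T&X^TX+\lambda(S-E^TE)\end{bmatrix},\qquad \|E\|\le\beta^{-1},\quad\|X\|\le n. \tag{11}$$

Processor $i$ receives the positive rows $\beta^{-2}(\beta^2I+N_i)^{1/2}$ and the negative rows $\beta^{-1}I$. For $i\ge1$ we have $\|N_i\|\le2n$. If $\|N_0\|>\beta^2$, processor 0 uses zero in place of $N_0$ when it forms its rows.

Let $\bar f=(0,f)\in\mathbb R^n$. The vector $b$ equals $-\beta^{-3}\bar f$ on the negative rows of processor 0, and it is zero elsewhere.

Translating the cone shows that

$$\Pr(S>tI)=e^{-kt}\qquad(t\ge0). \tag{12}$$

By homogeneity of the cone, $\operatorname{tr}S$ has the gamma distribution with mean and variance $d\le k^2$. Hence the event

$$\mathcal T=\{\lambda_{\min}(S)\ge1/(100k),\ \ |\operatorname{tr}S-d|\le10k\}$$

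has probability at least $0.98$. For large $K$, on $\mathcal T$ we have $\|N_0\|\le\beta^2$, the problem is admissible, and

$$A^T\Sigma A=\beta^{-4}N,\qquad A^T\Sigma b=\beta^{-4}\bar f,\qquad S-E^TE\ge\frac I{200k},\qquad \|N^{-1}\|\le\frac{\beta^3}\lambda.$$

By (3), every $u$-solution satisfies

$$\|A^T\Sigma(b-Ax)\|\le3u(1+\|x\|). \tag{13}$$

On $\mathcal T$ it follows that $\|x\|\le2\beta^3/\lambda$ and $\|Nx-\bar f\|\le9\beta^{-4}$. Let $z$ be $\lambda$ times the last $k$ entries of $x$. By (11),

$$(S-E^TE)z-f=[-X^T\ \ I_k]\,(Nx-\bar f), \tag{14}$$

so on $\mathcal T$ a $u$-solution also has $\|z\|\le400k$.

Now take a method as in Theorem 3, with cost $C$. Extend it arbitrarily to inadmissible inputs, always stopping after at most $C$ bits. Fix its random choice so that, with probability at least $0.49$, the event $\mathcal T$ occurs and the output is a $u$-solution.

We append a test to the method. If $\|x\|>2\beta^3/\lambda$ or $\|z\|>400k$, the output is rejected. Otherwise each processor $i\ge1$ writes $N_ix$ with error at most $\beta^{-5}$ in norm. Processor 0 adds its own $N_0x$. It *accepts* if the resulting estimate of $\|Nx-\bar f\|$ is at most $10\beta^{-4}$, and it writes its decision.

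The test costs $O(snL)$ bits, and

$$\Pr(\text{accept and }\mathcal T)\ge0.49. \tag{15}$$

Whether or not $\mathcal T$ occurs, acceptance implies $\|Nx-\bar f\|\le11\beta^{-4}$. By (14) it therefore implies

$$\|z\|\le400k,\qquad \|Sz-f\|\le\beta^{-1}. \tag{16}$$

Let $\tau$ be the final content of the board. Call a pair *cheap* if it writes at most $B$ bits of $\tau$. Suppose, for a contradiction, that the method with the test never writes more than $(1-1/k)GB$ bits. Then

$$\text{at least }G/k\text{ pairs are cheap in every run.} \tag{17}$$

### 4.2 What a cheap pair leaves undetermined

Let $K_1$ be a large absolute constant, to be fixed before $K$. Put

$$\eta=\frac{K_1k^4}{\sqrt G},\qquad \sigma=\frac{\eta}{100k^{3/2}},\qquad \theta=\frac{5k}\sigma.$$

For large $K$ we have $\beta^{-1}\le\eta$, and $k^2\eta$ is as small as we wish.

Let $\varphi$ be the distribution on $\mathbb S$ whose coordinates are $\sigma$ times independent variables with density proportional to $(\sin t/t)^4$. This density has variance $3/4$, and its characteristic function vanishes outside $[-4,4]$. Therefore

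$$\varphi\{\|\cdot\|_F>\eta\}\le10^{-4}/k,\qquad \hat\varphi(\Theta)=0\quad\text{if }\|\Theta\|_F>4k/\sigma. \tag{18}$$

For the analysis only, draw $S_1,\dots,S_G$ from $\varphi$ conditioned on $\|S_j\|_F\le\eta$, independently of each other and of everything above. Put

$$S_0=S-\sum_{j\ge1}S_j,\qquad W_j=Z_{2j-1}+Z_{2j}-T_Y(E_j,S_j),$$

$$\mathcal C=(Y,f,S_0,W_1,\dots,W_G),\qquad \omega_j=(Z_{2j-1},E_j,S_j).$$

Given $\mathcal C$, the data of the $j$th pair are determined by $\omega_j$. The data of processor 0 are fixed, because

$$Z_0=(Y,Y^TY)+T_Y(0,S_0)-\sum_jW_j.$$

The change of variables from $S$ and the $Z_{2j}$ to $S_0$ and the $W_j$ has Jacobian 1. Also $e^{-\operatorname{tr}S}=\prod_{j\ge0}e^{-\operatorname{tr}S_j}$. So the density of $\omega=(\omega_1,\dots,\omega_G)$ given $\mathcal C$ is a product of functions of the single $\omega_j$, times the indicator of $S>0$.

Prescribing $\tau$ imposes a separate condition on the data of each processor. This is the rectangle property [11]. Hence there are probability measures $\nu_j$, depending on $(\mathcal C,\tau)$, such that

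$$\text{given }(\mathcal C,\tau),\quad\omega\text{ has the law }\nu_1\otimes\dots\otimes\nu_G\text{ conditioned on }S_0+\sum_{j\ge1}S_j>0. \tag{19}$$

Define $\phi_j=\int e^{\mathrm i\theta\operatorname{tr}S_j}\,d\nu_j$.

**Lemma 8** *If $K$ is large enough, then for every $j$,*

$$\mathbb E\big[\,|\phi_j|\,\mathbf 1\{\text{pair }j\text{ is cheap}\}\big]\le\frac1{100k}.$$

**Proof.** Take $j=1$. Choose a function $\psi(\mathcal C,\tau)$ with $|\psi|\le1$ that vanishes unless pair 1 is cheap, such that the expectation in the lemma equals $\mathbb E[\psi\phi_1]$.

Condition on $\mathcal C,\tau,\omega_2,\dots,\omega_G$. This fixes $S-S_1$. If $S-S_1>\eta I$, the constraint in (19) is vacuous and $\omega_1$ has law $\nu_1$. Otherwise $\lambda_{\min}(S)\le2\eta$. By (12),

$$\big|\mathbb E[\psi\phi_1]-\mathbb E[\psi e^{\mathrm i\theta\operatorname{tr}S_1}]\big|\le4k\eta. \tag{20}$$

We now change the distribution slightly. Let $S_1$ have the law $\varphi$ without truncation, and let $S-S_1$ be independent of it, with the original law of $S$. Leave the other independent variables as they are. Write $\mathbb E'$ for the new expectation.

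Translate the law of $S$ by a matrix of Frobenius norm at most $\eta$. On $\{S>\eta I\}$ the translated density is at least $e^{-k\eta}$ times the original one. By (12), the total variation distance between the two laws is at most $2k\eta$. With (18) this gives

$$\big|(\mathbb E-\mathbb E')[\psi e^{\mathrm i\theta\operatorname{tr}S_1}]\big|\le4k\eta+2\cdot10^{-4}/k. \tag{21}$$

We bound the new expectation by a Fourier form of the discrepancy method [11]. Fix $f$ and $Z_3,\dots,Z_{2G}$. Let $\Xi$ consist of $Y$, $S-S_1$ and all $(E_j,S_j)$ with $j\ge2$. Then

$$M=M_\Xi+T_Y(E_1,S_1),$$

where $M_\Xi$ depends only on $\Xi$, and $(E_1,S_1)$ is independent of $\Xi$. Given $\Xi$, the variable $M$ has a density $m_\Xi$, and $S_1$ is a function of $M$.

Put $U=M-Z_1-Z_2$. Since $Z_0=U-\sum_{i\ge3}Z_i$, the value of $U$ fixes the data of every processor outside pair 1. Since $W_1=M_\Xi-U$, the variable $\mathcal C$ is a function of $(\Xi,U)$.

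For fixed $U$, the board is determined by the bits that pair 1 writes, and these strings form a prefix-free set. So there are at most $2^B$ boards $\tau$ on which pair 1 is cheap. They correspond to disjoint product sets $\mathcal P_\tau\times\mathcal Q_\tau$ of values $(Z_1,Z_2)$, of total volume at most 1. By the Cauchy–Schwarz inequality,

$$\sum_\tau\sqrt{|\mathcal P_\tau|\,|\mathcal Q_\tau|}\le2^{B/2}. \tag{22}$$

Since $\mathbb E'\|U\|_F=O(n^2)$, the event $\|U\|_F>\beta^3$ contributes $O(1/\beta)$ to $\mathbb E'[\psi e^{\mathrm i\theta\operatorname{tr}S_1}]$. The remaining contribution is

$$\int_{\|U\|_F\le\beta^3}\ \sum_\tau\iint_{\mathcal P_\tau\times\mathcal Q_\tau}F_{U,\tau}(U+Z_1+Z_2)\,dZ_1\,dZ_2\,dU, \tag{23}$$

where

$$F_{U,\tau}(M)=\mathbb E'_\Xi\big[\psi(\mathcal C(\Xi,U),\tau)\,e^{\mathrm i\theta\operatorname{tr}S_1}\,m_\Xi(M)\big].$$

For $\xi=(\xi_1,\xi_2)\in\mathbb V$ we have

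$$\langle\xi,T_Y(E_1,S_1)\rangle=\sqrt\lambda\,\langle\xi_1+2Y\xi_2,E_1\rangle+\lambda\langle\xi_2,S_1\rangle.$$

Let $\hat\chi$ be the characteristic function of $E_1$. It is nonnegative, and its integral is $(2\pi\beta^2)^{hk}$. The Fourier transform of $F_{U,\tau}$ satisfies

$$|\hat F_{U,\tau}(\xi)|\le|\hat\varphi(\theta I-\lambda\xi_2)|\ \mathbb E_Y\,\hat\chi\big(\sqrt\lambda(\xi_1+2Y\xi_2)\big).$$

By (18), the first factor is zero unless $\lambda\xi_2\ge(k/\sigma)I\ge I$. In that case the map $Y\mapsto\sqrt\lambda(\xi_1+2Y\xi_2)$ has Jacobian at least $\lambda^{-hk/2}$. As $Y$ has density at most 1,

$$\sup_\xi|\hat F_{U,\tau}(\xi)|\le(2\pi\beta^2\sqrt\lambda)^{hk}.$$

By Plancherel's theorem, each double integral in (23) has modulus at most this supremum times $\sqrt{|\mathcal P_\tau||\mathcal Q_\tau|}$. The range of $U$ has volume at most $(2\beta^3)^{2hk}$. Using (22) and $2^{B/2}=(\beta^{10}\sqrt\lambda)^{-hk}$, we see that (23) has modulus at most

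$$2^{B/2}(8\pi\beta^8\sqrt\lambda)^{hk}=(8\pi/\beta^2)^{hk}\le1/\beta.$$

Together with (20) and (21), this bounds the expectation in the lemma by $8k\eta+2\cdot10^{-4}/k+O(1/\beta)$. For large $K$ this is at most $1/(100k)$. □

### 4.3 Reaching the boundary

Given $(\mathcal C,\tau)$, draw $\omega_j'$ from $\nu_j$, independently of each other and of $\omega$. Let $S_j'$ be the last component of $\omega_j'$. Call $j$ *active* if

$$|\operatorname{tr}S_j'-\operatorname{tr}S_j|\ge1/(2\theta),$$

and let $G'$ be the number of active indices.

By Lemma 8, the expected number of cheap pairs with $|\phi_j|>1/2$ is at most $G/(50k)$. By (17) and Markov's inequality, with probability at least $0.96$ there are at least $G/(2k)$ indices with $|\phi_j|\le1/2$.

Given $(\mathcal C,\tau,\omega)$, the indices are active independently. If $|\phi_j|\le1/2$ and $j$ is inactive with probability $\alpha$, then

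$$\tfrac12\ge|\phi_j|\ge\alpha\cos\tfrac12-(1-\alpha),$$

so $\alpha\le4/5$. For large $K$, Chebyshev's inequality gives

$$\Pr\big(G'<G/(20k)\big)\le0.05. \tag{24}$$

For $\epsilon\in\{0,1\}^G$, exchange $\omega_j$ and $\omega_j'$ whenever $\epsilon_j=1$. This replaces $S$ by

$$S(\epsilon)=S+\sum_j\epsilon_j(S_j'-S_j).$$

Let $\mathcal A=\{\epsilon:S(\epsilon)>0\}$. The exchanges preserve $|\mathcal A|$, $G'$ and the measure $\bigotimes_j(\nu_j\otimes\nu_j)$.

By (19), the conditional law of $(\omega,\omega')$ is this measure conditioned on $S>0$. It is therefore unchanged by an exchange $\epsilon$ drawn uniformly from $\mathcal A$. So in probabilities involving $\tau$, $|\mathcal A|$, $G'$ and $S$, we may replace $S$ by $S(\epsilon)$ for such an $\epsilon$. We distinguish two cases.

*The set $\mathcal A$ is large.* The condition $|\operatorname{tr}S-d|\le10k$ confines the trace to at most $40k\theta+1$ half-open intervals of length $1/(2\theta)$. Lemma 7 b) gives

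$$\Pr\Big(\mathcal T,\ |\mathcal A|>2^{G-1},\ G'\ge\frac G{20k}\Big)\le2(40k\theta+1)\sqrt{\frac{20k}G}=O\Big(\frac{k^4}{\eta\sqrt G}\Big)=O\Big(\frac1{K_1}\Big). \tag{25}$$

Fix $K_1$ so that this is at most $0.1$.

*The set $\mathcal A$ is small.* If $\epsilon\in\mathcal A$ has a neighbor outside $\mathcal A$, then $\lambda_{\min}(S(\epsilon))\le2\eta$. Acceptance depends only on $\tau$. So Lemma 7 a) gives

$$\Pr\big(\text{accept},\ |\mathcal A|\le2^{G-1}\big)\le\frac{\sqrt G}{c_0}\,\Pr\big(\text{accept},\ \lambda_{\min}(S)\le2\eta\big).$$

Let $v$ be a unit eigenvector of $S$ for $\lambda_{\min}(S)$. On the event on the right, (16) gives

$$|v^Tf|\le2\eta\|z\|+\beta^{-1}\le801k\eta.$$

The vector $f$ is independent of $S$, and $\Pr(|v^Tf|\le t)\le t\sqrt k$ for each fixed unit vector $v$. By (12), the event on the right has probability at most $2k\eta\cdot801k^{3/2}\eta$. Hence

$$\Pr\big(\text{accept},\ |\mathcal A|\le2^{G-1}\big)=O\big(\sqrt G\,k^{5/2}\eta^2\big)=O\big(K_1^2\sqrt{k^{21}/G}\,\big). \tag{26}$$

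Since $s\ge Kk^{21}$, this is at most $0.1$ for large $K$.

Adding (24), (25) and (26) gives $\Pr(\text{accept and }\mathcal T)\le0.25$, which contradicts (15). Therefore

$$C+O(snL)>(1-1/k)\,G\,hk\,(L-31\ell).$$

As $G\ge s/2-1$ and $k\le s$, this gives (5). Theorem 3 is proved. □

## 5 Conclusion

In the operation counts of [2, 4, 16], indefiniteness costs a constant factor. In communication, with polynomially many processors and small $u$, it costs a factor of order at least $n$. The leading term is then $n^2/8$ words per processor.

The constant has the same origin in both bounds. A near null space of dimension $k$ has $k(n-k)\le n^2/4$ parameters, and each is needed to half precision. The lower bound uses the output only through (13), so it also applies to methods that guarantee no more than that residual bound for the normal equation.

Two points are not settled here. Algorithm 1 assumes exact local arithmetic, and we have not analyzed a floating point version. Also, its cost is $(1/8+o(1))sn^2$ words or less whenever $n$, $s$ and $L/\ell$ tend to infinity, but we have proved that this is optimal only for $s\ge Kn^{21}$.
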